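# When Unlabeled Data Help Robust Learning: A Characterization of the Minimum Supervision Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

For which input distributions can unlabeled data take the place of labels in learning against an adversary? We give a geometric condition that is necessary and sufficient, for every input distribution, transportation cost and Wasserstein radius. A learner with $m$ labels can compete with the best robust classifier exactly when the distribution cannot be cut, at small adversarial cost, into clusters that $m$ samples would miss. The two directions differ by a factor of four in the number of labels and by $O(\log m)$ in the risk, and this logarithm is unavoidable. The upper bound is attained by adversarial training on pseudo-labels that are copied from labeled examples, by a rule fixed before any label is seen. On a dataset with supervision ratio $\eta$, one linear program finds such a rule and certifies its risk from the unlabeled data. With four times the labels, it matches the guarantee of every learner up to a factor $O(\log(2/\eta))$, independently of the dimension, the dataset size and the number of classes.

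## 1 Introduction

Unlabeled data improve adversarial robustness in practice [1, 3, 4]. The usual explanation is that a robust classifier cannot change its prediction where the data are dense, so that unlabeled points rule out most candidates. This explanation does not say how many labels are still needed, or whether a more ingenious algorithm could extract more from the same points.

Najafi, Maeda, Koyama and Miyato [1] studied this question for Wasserstein adversaries. Their generalization bound holds once the fraction of labeled samples exceeds a *Minimum Supervision Ratio* (MSR). That threshold is a sufficient condition for one algorithm, and it depends on the unknown labels. They asked for an empirical estimate of it, and argued that it is more fundamental than the cluster assumption.

We study the algorithm-independent version of this quantity, and prove three results.

1. **A cluster condition is necessary and sufficient.** The number of labels is governed by how cheaply the input distribution can be broken into small robust clusters (Theorem 1). Consequently, whatever guarantee any learner achieves for all labelings, label propagation achieves up to a logarithm. This remains true for networks of polynomial size (Corollary 1).
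2. **The condition can be checked efficiently, without labels.** For unrestricted classifiers on a given dataset, a linear program yields the learner, a risk certificate and an estimate of the MSR (Theorem 2, Corollary 2). Its approximation factor depends only on the supervision ratio.
3. **A logarithmic loss is necessary.** The factor $\log m$ is optimal, and the factor $\log(2/\eta)$ cannot be reduced below its fourth root (Theorem 3).

| | SSDRL [1] | Self-training [11] | Robust PAC [6] | This paper |
|---|:-:|:-:|:-:|:-:|
| Specific to the distribution | ✓ | ✓ | × | ✓ |
| Nearly matching lower bound | × | × | ✓ | ✓ |
| Condition involves no labels | × | × | ✓ | ✓ |
| Polynomial-time check | × | × | × | ✓ |

*Table 1: Conditions under which unlabeled data are known to help robust learning.*

Section 1.1 fixes the notation and Section 1.2 reviews earlier work. Section 2 presents the characterization and the algorithm, Section 3 examines their sharpness, and Section 4 concludes. Proofs are in the appendices.

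### 1.1 Notations

Let $\mathcal X$ be a Polish space and $\mathcal Y$ a finite set of at least two labels. Fix a Borel cost $c:\mathcal X^2\to[0,\infty]$ with $c(x,x)=0$, and a radius $\epsilon\ge0$. A *classifier* is a Borel map $h:\mathcal X\to\mathcal Y$. Its adversarial risk under a distribution $P$ on $\mathcal X\times\mathcal Y$ is

$$R(h;P)=\sup\big\{\Pr(h(X')\ne Y):\ (X,Y)\sim P,\ \ \mathbb E\,c(X,X')\le\epsilon\big\}.$$

For lower semi-continuous $c$, this is the worst error over a Wasserstein ball in which labels cannot be changed [1, 2]. A point-wise adversary is the case where $\epsilon=0$ and $c$ indicates the forbidden moves. Randomized classifiers gain at most a factor of two, since one can predict their most likely label.

The marginal of $P$ on $\mathcal X$ is $\mu$, and the learner knows it. It may be a population law, or the uniform distribution on a *pool* of $n$ distinct unlabeled points. The learner also receives $m$ independent labeled draws from $P$. For a pool, $\eta=m/n$ is the *supervision ratio*. Measures are completed, so analytic sets are measurable. The letter $C$ denotes absolute constants.

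**Definition 1.** Let $\kappa\ge1$ and $\delta\ge0$. A set of classifiers $\mathcal H$ is *$(m,\kappa,\delta)$-learnable* under $\mu$ if, for each $\beta\in(0,1]$, some learner with $m$ labels satisfies

$$\mathbb E\,R(\hat h;P)\le\kappa\beta+\delta$$

for every $P$ with marginal $\mu$ for which some $h\in\mathcal H$ has $R(h;P)\le\beta$.

Labels may be noisy, and the learner may be improper and computationally unbounded. The level $\beta$ is an input to the learner.

### 1.2 Background and Related Works

Label savings in robust learning were proved for Gaussian mixtures in [3, 4], and for general classes in [5, 6]. Attias, Hanneke and Mansour [6] characterize the realizable label complexity in the worst case over marginals. In the supervised setting, VC classes are now known to be robustly learnable at the standard rates [7, 8].

For a fixed marginal, label complexity is controlled by covering numbers [9]. These neither identify the responsible property of the data nor give an efficient algorithm. Dughmi and Pour [13] study semi-supervised instance-optimality for general classes without an adversary, and prove an obstruction to oracle-efficiency.

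Expansion has been used as a *sufficient* condition for co-training [10], robust self-training [11] and contrastive learning [12]. Theorem 1 supplies a converse. The closest earlier result of this type is by Cesa-Bianchi et al. [14]. They determine, up to logarithms and for each graph, the online mistake bound for labelings with a small edge cut. We treat random labeled samples and worst-case perturbations, with factors that do not depend on the size of the space.

Our proofs borrow several tools. They are the random partitions of [15, 16], the Whitney-type decompositions of Lee and Naor [17], and locality-sensitive hashing [18]. The linear program is a relative of the spreading relaxations for cutting graphs into small pieces [19, 20], and the last step of the algorithm is adversarial pruning [21]. The new step is Lemma A.1, which turns a failure of label propagation into a clustering on which every learner fails.

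## 2 Proposed Framework

### 2.1 Expansion and Label Propagation

A *clustering* is a Borel map $g$ from $\mathcal X$ to a finite set. Let $p_1,p_2,\dots$ be the masses of its clusters. Its *missing mass* and its *adversarial boundary* are

$$\mathrm{MM}_m(g)=\sum_j p_j(1-p_j)^m,\qquad B(g)=\sup\big\{\Pr(g(X')\ne g(X)):\ X\sim\mu,\ \mathbb E\,c(X,X')\le\epsilon\big\}.$$

The first is the probability that a test point lies in a cluster with no labeled example. The second is the mass that the adversary can push out of its cluster.

Write $\mathcal H^J$ for the classifiers, or clusterings, that are functions of the outputs of $J$ members of $\mathcal H$. The value $J=\infty$ allows any finite number of members.

**Definition 2.** The marginal $\mu$ is *$(m,\kappa,\delta)$-expanding* for $\mathcal H^J$ if every clustering $g\in\mathcal H^J$ satisfies

$$\mathrm{MM}_m(g)\le\kappa B(g)+\delta. \tag{1}$$

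When no class is named, (1) is required of all clusterings.

For example, suppose that a point-wise adversary can push out a $\phi$-fraction of every set of mass at most $\tau$. Then $\mu$ is $(m,1/\phi,e^{-m\tau})$-expanding.

**Definition 3.** A *propagation rule* assigns to a point $x$ and labeled inputs $X_1,\dots,X_M$ a probability vector $(q_1,\dots,q_M)$, without reading the labels. It gives $x$ the pseudo-label $Y_i$ with probability $q_i$.

The following lemma replaces the distributional adversary by a point-wise one. Given $\beta$, put

$$\mathcal N(x)=\Big\{x':c(x,x')\le\frac{\epsilon}{2\beta}\Big\},\qquad A(h;P)=P\big(\exists x'\in\mathcal N(X):h(x')\ne Y\big).$$

A map $g$ is *unstable* at $x$ if it is not constant on $\mathcal N(x)$. Let $u(g)$ be the $\mu$-mass of its unstable points.

**Lemma 1.** *We have $R(h;P)\le A(h;P)+2\beta$ and $B(g)\le u(g)+2\beta$. If $R(h;P)\le\beta$, then $A(h;P)\le\beta$.*

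The proof is in Appendix B.

### 2.2 Generalization Guarantees

**Theorem 1 (Characterization).** *Fix any $\mu$, $c$, $\epsilon$, $\mathcal H$ and $1\le J\le\infty$.*

*(i) If $\mathcal H^J$ is $(m,\kappa,\delta)$-learnable, then $\mu$ is $(m,2\kappa,2\delta)$-expanding for $\mathcal H^J$.*

*(ii) If $\mu$ is $(m,\kappa,\delta)$-expanding for $\mathcal H^J$, then $\mathcal H$ is*

$$\Big(4m,\ \ 165\,\kappa\ln(4m),\ \ 16\delta+3\sqrt{\ln(4m)/J}\Big)\text{-learnable}.$$

*The learner applies a propagation rule and then performs adversarial training in $\mathcal H$ on the pseudo-labels.*

The proof is in Appendix A. If $\mathcal H$ consists of all classifiers, then $\mathcal H^\infty=\mathcal H$ and the square root vanishes. Learnability and expansion are then equivalent, up to the stated factors. Thus a learner that handles every robust labeling is always exploiting a cluster structure.

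In high dimension the points of a pool may be too far apart to interact, and the hypothesis class must do part of the work. The theorem covers this case with polynomial overhead. Let $\mathcal H_s$ be the classifiers on $\{0,1\}^D$ computed by Boolean circuits of size $s$. These model finite-precision networks.

**Corollary 1 (Bounded complexity).** *In the following, polynomials may also depend on $\log|\mathcal Y|$.*

*(a) Let $\delta>0$. There is $s'=\mathrm{poly}(s,m,1/\delta)$ such that, if $\mathcal H_{s'}$ is $(m,\kappa,\delta)$-learnable by any method, then $\mathcal H_s$ is $(4m,\,330\kappa\ln(4m),\,35\delta)$-learnable by propagation and adversarial training.*

*(b) For finite $\mathcal H$ and $J$, knowledge of $\mu$ in Theorem 1(ii) can be replaced by $\mathrm{poly}(m,J,\log|\mathcal H|,1/\beta)$ unlabeled samples. Only the constant $165$ changes.*

### 2.3 Numerical Optimization

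Now let $\mu$ be uniform on a pool $x_1,\dots,x_n$, and let $\mathcal H$ consist of all classifiers. The algorithm needs to know which sets $\mathcal N(x_i)$ intersect and which pool points they contain. For a power of a norm, these are comparisons of pairwise distances.

Let $\mathcal K$ be the polytope of pairs $(d,\ell)$ in which $d$ is a $[0,1]$-valued pseudometric on $\{1,\dots,n\}$, $\ell\in[0,1]^n$, and

$$\frac1n\sum_i\ell_i\le\beta,\qquad d_{ij}\le\ell_i+\ell_j\ \text{ if }\mathcal N(x_i)\cap\mathcal N(x_j)\ne\emptyset,\qquad d_{ij}\le\ell_i\ \text{ if }x_j\in\mathcal N(x_i).$$

Here $d_{ij}$ relaxes the event that two points are classified differently, and $\ell_i$ relaxes the adversarial loss at $x_i$.

Suppose that the pool is ranked and $M$ labeled points are drawn. The first labeled point in the ranking has rank $k$ with probability

$$w_k=\Big(1-\frac{k-1}{n}\Big)^M-\Big(1-\frac kn\Big)^M.$$

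With $\Pi^1,\dots,\Pi^n$ ranging over doubly stochastic matrices, define

$$V_M(\beta)=\min_{\Pi^1,\dots,\Pi^n}\ \max_{(d,\ell)\in\mathcal K}\ \frac1n\sum_{i,j,k}\Pi^i_{jk}\,w_k\,(d_{ij}+\ell_j). \tag{2}$$

Dualizing the inner maximum turns (2) into one linear program of polynomial size.

> **Algorithm 1: Certified label propagation**
>
> 1. Solve (2).
> 2. Write each $\Pi^i$ as a mixture of permutation matrices, and draw from it a ranking of the pool for $x_i$.
> 3. Read the labels. Let $\hat y_i$ be the label of the first labeled point in the ranking for $x_i$, using its first draw if it was drawn more than once.
> 4. Join $i$ and $j$ when $\hat y_i\ne\hat y_j$ and $\mathcal N(x_i)\cap\mathcal N(x_j)\neq\emptyset$. Discard the endpoints of a maximal matching.
> 5. Output the classifier equal to $\hat y_i$ on $\mathcal N(x_i)$ for each retained $i$, and to a fixed label elsewhere.

**Theorem 2 (Efficient certificate).** *Algorithm 1 runs in polynomial time.*

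*(a) If some classifier has adversarial risk at most $\beta$, then with $M$ labels its output satisfies*

$$\mathbb E\,R(\hat h;P)\le5\beta+3V_M(\beta).$$

*(b) If the pool is $(m,\kappa,\delta)$-expanding and $\eta=m/n\le1$, then for all $\beta$,*

$$V_{4m}(\beta)\le C\kappa\beta\ln(2/\eta)+8\delta.$$

### 2.4 Minimum Supervision Ratio

Let $\mathrm{MSR}^*(\kappa,\delta)$ be the least $m/n$ for which the class of all classifiers is $(m,\kappa,\delta)$-learnable on the pool. Define its empirical counterpart by

$$\widehat{\mathrm{MSR}}(\beta,\zeta)=\min\{M/n:\ V_M(\beta)\le\zeta\}.$$

Computing the latter requires no labels. Theorems 1(i) and 2 immediately give the following.

**Corollary 2.** *At supervision ratio $\widehat{\mathrm{MSR}}(\beta,\zeta)$, Algorithm 1 has expected adversarial risk at most $5\beta+3\zeta$ whenever risk $\beta$ is attainable. Conversely, if $\eta=\mathrm{MSR}^*(\kappa,\delta)\le1$, then for all $\beta$,*

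$$\widehat{\mathrm{MSR}}\big(\beta,\ C\kappa\beta\ln(2/\eta)+16\delta\big)\le4\eta.$$

One can therefore decide how many labels to buy before buying any.

## 3 Sharpness of the Guarantees

The logarithms above cannot be removed, even by granting the learner many more labels. Say that $m'$ labels *fail at level $\beta$* if every learner with $m'$ labels has expected risk at least $1/3$ on some noiseless binary labeling of adversarial risk at most $\beta$.

**Theorem 3.** *The following hold for point-wise adversaries.*

*(a) For all $m\ge2$ and $m'$, there are $\kappa$ and an $(m,\kappa,e^{-\sqrt m/2})$-expanding pool on which $m'$ labels fail at level $3/(\kappa\log_2m)$.*

*(b) For every $\beta\in(0,1/10]$, there are $m$, $\eta>0$ and arbitrarily large $(m,1,\beta)$-expanding pools on which $\lfloor\eta n\rfloor$ labels fail at level $\beta$.*

*(c) For the same $\beta$ and $m$, there is an $(m,1,\beta)$-expanding pool with $m\le n\le\exp(C\beta^{-4}\ln(1/\beta))$ on which $4m$ labels fail at level $\beta$.*

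By (a), the factor $\ln(4m)$ in Theorem 1 has the optimal order. By (b), constant expansion does not force the minimum supervision ratio to vanish as the dataset grows. By (c), no algorithm can replace the factor $\ln(2/\eta)$ in the risk bound of Theorem 2 by $\ln^a(2/\eta)$ with $a<1/4$.

## 4 Conclusions

The value of unlabeled data for robust classification is determined, up to a logarithm, by how well the input distribution resists being cut into small robust clusters. Label propagation extracts this value, and on a finite dataset a linear program measures it.

Our results concern the 0-1 loss. The polynomial-time guarantee concerns unrestricted classifiers and the risk on the given pool, whereas Corollary 1 is statistical. The best exponent of $\ln(2/\eta)$ in Theorem 2 lies between $1/4$ and $1$, and remains open.

## A Auxiliary Theorems and Proofs

A *relaxed labeling* is a pair $(d,\ell)$ with the following properties.

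- The function $d$ is a $[0,1]$-valued pseudometric on $\mathcal X$, depending only on the cells of a finite Borel partition.
- The measurable function $\ell:\mathcal X\to[0,1]$ satisfies $\int\ell\,d\mu\le\beta$.
- For $\mu$-almost every $x$ and all $x'\in\mathcal N(x)$, we have $d(x,x')\le2\ell(x)$.

For a sample $S$, put

$$r_S(x)=\min_{z\in S}\,[d(x,z)+\ell(z)],\qquad v_M(d,\ell)=\mathbb E\,r_S(X),\quad (X,S)\sim\mu^{1+M}.$$

Both upper bounds rest on the next lemma, which is proved in Appendix B.

**Lemma A.1.** *Let $(d,\ell)$ be a relaxed labeling. Suppose that for each $s\in(0,1]$ there is a random clustering $g_s$, constant on the cells, such that for almost every $x$:*

*(P1) $g_s$ is unstable at $x$ with probability at most $L(x,s)\,\ell(x)/s$;*

*(P2) $\Pr(g_s(x)=g_s(z))\le1/(4m)$ whenever $d(x,z)>s$;*

*(P3) $\mathbb E_{S\sim\mu^{2m}}\sup\{L(x,s):2s<r_S(x)\}\le\Lambda$, where $\sup\emptyset=0$.*

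*Then there is a random clustering $g$, constant on the cells, with*

$$\mathbb E\,u(g)\le(4+2\Lambda)\beta,\qquad v_{4m}(d,\ell)\le8\,\mathbb E\,\mathrm{MM}_m(g)+24\beta.$$

We also use the following observation twice. If $R(h^*;P)\le\beta$, let

$$\ell^*(x)=P\big(\exists x'\in\mathcal N(x):h^*(x')\ne Y\ \big|\ X=x\big).$$

Then $\ell^*=1$ where $h^*$ is unstable, and $\ell^*(x)\ge P(Y\ne h^*(x)\mid X=x)$. Lemma 1 gives $\int\ell^*d\mu\le\beta$.

### Proof of Theorem 1

**Part (i).** Fix a clustering $g\in\mathcal H^J$. Give its clusters independent labels, each uniform on two fixed elements of $\mathcal Y$. Every resulting labeling belongs to $\mathcal H^J$ and has adversarial risk at most $B(g)$ under its own labels.

With probability $\mathrm{MM}_m(g)$, the cluster of the test point contains no labeled example. Its label is then independent of everything the learner has seen. Hence $\kappa\beta+\delta\ge\frac12\mathrm{MM}_m(g)$ for every $\beta\in(0,1]$ with $\beta\ge B(g)$. Taking the infimum over such $\beta$ proves (i).

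**Part (ii).** The proof has four steps.

*Step 1: a game.* Call $(h,\ell)$ *admissible* if $h\in\mathcal H$, the function $\ell:\mathcal X\to[0,1]$ equals $1$ where $h$ is unstable, and $\int\ell\,d\mu\le\beta$. If there is no admissible pair, there is nothing to prove. The cost of a propagation rule $q$ against such a pair is

$$G(q;h,\ell)=\mathbb E\sum_{i=1}^{4m}q_i(X,X_1,\dots,X_{4m})\big[\mathbf 1\{h(X_i)\ne h(X)\}+\ell(X_i)\big].$$

The rules form a convex, weak\*-compact subset of $L^\infty(\mu^{1+4m})^{4m}$, on which $G$ is affine and continuous. The minimax theorem [22] applies to a convex-concave payoff that is lower semi-continuous on the compact strategy set of the minimizer. We apply it against finite mixtures of admissible pairs.

A mixture defines $d(x,z)=\Pr(h(x)\ne h(z))$ and the average $\ell$, and the best response to it costs $v_{4m}(d,\ell)$. So some rule $q$ has cost at most

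$$V=\sup_{\text{finite mixtures}}v_{4m}(d,\ell)$$

against every admissible pair.

*Step 2: sparsification.* If $J<\infty$, replace a mixture by the empirical distribution of $J$ independent draws from it. Each of the $4m$ terms in the minimum defining $r_S(X)$ becomes an average of $J$ independent variables in $[0,2]$. By Hoeffding's maximal inequality, the minimum drops by at most $\sqrt{2\ln(4m)/J}$ in expectation. At this price we may assume that the mixture has at most $J$ members.

*Step 3: clustering.* The pair $(d,\ell)$ is a relaxed labeling, with cells determined by the outputs of the members. Let $g_s$ list the outputs of $\lceil\ln(4m)/s\rceil$ independent draws from the mixture.

Each draw is unstable at $x$ with probability at most $\ell(x)$. Thus (P1) and (P3) hold with $L=\Lambda=1+\ln(4m)$. Property (P2) holds because $(1-s)^{\ln(4m)/s}\le1/(4m)$. Lemma A.1 gives a random $g\in\mathcal H^J$ with

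$$\mathbb E\,u(g)\le(6+2\ln(4m))\beta,\qquad v_{4m}(d,\ell)\le8\,\mathbb E\,\mathrm{MM}_m(g)+24\beta. \tag{3}$$

*Step 4: training.* Suppose that $h^*\in\mathcal H$ has $R(h^*;P)\le\beta$. Given the labeled sample, let $\tilde P$ be the joint law of $X\sim\mu$ and its pseudo-label $\tilde Y$. Put $e=\tilde P(\tilde Y\ne h^*(X))$. The pair $(h^*,\ell^*)$ is admissible, so $\mathbb E e\le G(q;h^*,\ell^*)\le V$.

Let $\hat h\in\mathcal H$ minimize $A(\cdot\,;\tilde P)$ to within $\beta$. The choice can be made measurably from a countable subfamily, since $L^1(\mu)$ is separable. We have $A(h^*;\tilde P)\le\beta+e$. Moreover, the true label and the pseudo-label differ with probability at most $\beta+e$. Therefore $A(\hat h;P)\le3\beta+2e$.

Combining the four steps,

$$\mathbb E\,A(\hat h;P)\le51\beta+16\sup\mathbb E\,\mathrm{MM}_m(g)+3\sqrt{\ln(4m)/J}, \tag{4}$$

where the supremum is over the random clusterings of Step 3. By (1), (3) and Lemma 1, each of them has

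$$\mathbb E\,\mathrm{MM}_m(g)\le\kappa(8+2\ln(4m))\beta+\delta.$$

Finally, $R\le A+2\beta$ and $53+16\kappa(8+2\ln(4m))\le165\kappa\ln(4m)$. ∎

### Proof of Corollary 1

We first show that the clusterings in (4) are computed from the outputs of $J$ members of $\mathcal H$ by circuits of size $\mathrm{poly}(m,J)$. We refer to their construction in Appendix B.

The value $r_S(x)$ is determined by the Hamming distances from $(h_1(x),\dots,h_J(x))$ to $2m$ stored vectors. It takes at most $2m(J+1)$ values, whose order can be tabulated. Each value determines a layer and a subset of the $J$ members. The name of the cluster of $x$ consists of its layer and the outputs in that subset. This proves the claim.

**Part (a).** Take $J=\lceil\ln(4m)/\delta^2\rceil$. The proof of Theorem 1(i) only needs the labels of the clusters to be $(m+1)$-wise independent. One bit of a random polynomial of degree at most $m$ over a binary field, evaluated at the cluster name, has this property.

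The resulting labelings lie in $\mathcal H_{s'}$. So every clustering in (4) satisfies (1) with parameters $2\kappa$ and $2\delta$. The last lines of the proof of Theorem 1 now give (a).

**Part (b).** We may assume $\beta\le1/2$. Run the learner with parameter $2\beta$ on the empirical marginal of all $n$ inputs, labeled and unlabeled. From here on, $A$ and $u$ refer to the neighborhoods for $2\beta$, which are contained in those for $\beta$. By exchangeability, the labeled examples are within total variation $8m^2/n$ of independent draws from the fully labeled empirical distribution.

By the claim, all clusterings in (4) belong to a fixed family of size $|\mathcal H|^J2^{\mathrm{poly}(m,J)}$. Empirical values of $A$ and $u$ are sample means. The empirical missing mass is an average over $(m+1)$-tuples of sample points. Its bias is at most $(m+1)^2/n$, and changing one point changes it by at most $(m+1)/n$.

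For $n$ as stated, McDiarmid's inequality and a union bound put all these quantities within $\beta$ of their population values, except with probability $\beta$. On this event the empirical value of $A(h^*)$ is at most $2\beta$, so (3) and (4) hold for the empirical distribution at level $2\beta$. Transfer them to the population, and apply (1) and Lemma 1 as before. ∎

### Proof of Theorem 2

Linear programming, Birkhoff decomposition and maximal matching all take polynomial time.

**Part (a).** Let $R(h^*;P)\le\beta$. The pair given by $d_{ij}=\mathbf 1\{h^*(x_i)\ne h^*(x_j)\}$ and $\ell_i=\ell^*(x_i)$ belongs to $\mathcal K$. Point $i$ copies point $j$ with probability $\sum_k\Pi^i_{jk}w_k$. So the fraction $e$ of indices with $\hat y_i\ne h^*(x_i)$ satisfies $\mathbb Ee\le V_M(\beta)$.

These indices, together with those where $h^*$ is unstable, cover all edges in line 4. The discarded fraction is therefore at most $2(\beta+e)$. The retained indices span no edge, so $\hat h$ is well defined. Pseudo-labels differ from true labels with probability at most $\beta+e$. Hence $A(\hat h;P)\le3\beta+3e$, and Lemma 1 proves (a).

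**Part (b).** Exchange the minimum and maximum in (2), and let $(d,\ell)\in\mathcal K$ be a maximizer. The weights $w_k$ are non-increasing, so the best ranking for $i$ sorts the values $d_{ij}+\ell_j$. Thus $V_{4m}(\beta)=v_{4m}(d,\ell)$.

*Extension to $\mathcal X$.* Set $\iota(x_i)=i$. For any other $x$, let $\iota(x)$ be the first index minimizing $\ell_j$ among those with $x\in\mathcal N(x_j)$, or $1$ if there is none. Put $d(x,x')=d_{\iota(x)\iota(x')}$ and $\ell(x)=\ell_{\iota(x)}$. The constraints of $\mathcal K$ give $d(x_i,x')\le2\ell_i$ for $x'\in\mathcal N(x_i)$. So this is a relaxed labeling.

*The clusterings.* We adapt the partition of [15, 16]. Given $s$, call a pool point *light* if $\ell\le s$ there. List the light points in uniformly random order, followed by the others. Draw $\varrho$ uniformly from $[s/4,s/2]$, and let $g_s(x)$ be the first listed point within distance $\varrho$ of $x$. Clusters have diameter at most $s$, so (P2) holds.

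We claim that (P1) holds with

$$L(x,s)=16\big(1+\ln(1+k(x,s))\big),\qquad k(x,s)=\#\{j:d(x,x_j)+\ell_j\le2s\}.$$

Fix a pool point $x$ and put $\rho=2\ell(x)$. The claim is trivial if $\rho>s/4$, so suppose $\rho\le s/4$. Call a light point *active* if it is within $\varrho+\rho$ of $x$. The point $x$ itself is active.

Let $z$ be the first active point in the list. No earlier point captures any part of $\mathcal N(x)$. If $d(x,z)\le\varrho-\rho$, then $z$ captures all of it. So instability at $x$ requires $|d(x,z)-\varrho|\le\rho$.

Sort the light points within distance $s$ of $x$ by distance, as $z_1,z_2,\dots$. There are at most $k(x,s)$ of them, and they include all active points. If $z=z_j$, then $z_j$ precedes $z_1,\dots,z_{j-1}$ in the list, which has probability $1/j$. Independently, $|d(x,z_j)-\varrho|\le\rho$ has probability at most $8\rho/s$. Summing over $j$ proves the claim.

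*The supervision ratio.* If $2s<r_S(x)$, then $k(x,s)$ is at most the number $K$ of pool points $z$ with $d(x,z)+\ell(z)<r_S(x)$. A fresh draw has a strictly smaller value than all $2m$ points of $S$ with probability at most $1/(2m+1)$. Hence $\mathbb EK\le n/(2m+1)$. By Jensen's inequality, (P3) holds with $\Lambda=16(1+\ln(2/\eta))$.

Lemma A.1, Lemma 1 and (1) now give

$$V_{4m}(\beta)\le8\kappa(6+2\Lambda)\beta+8\delta+24\beta.\qquad∎$$

### Proof of Theorem 3

Take $\epsilon=0$, with cost $0$ for allowed moves and $1$ otherwise. Then $B=u$ and $R=A$.

**Part (a).** Let $\mathcal X$ consist of the vertices and edges of the cube $\{0,1\}^D$, with $D\ge\log_2m$. The pool is the set of edges. Each edge may be moved to either of its endpoints.

Fix a clustering. Let $a_j$ be the fraction of vertices in cluster $j$, and $s_j$ the mass of its stable edges. Then $B=\sum_j(a_j-s_j)$. A vertex set $W$ spans at most $\frac12|W|\log_2|W|$ edges [23], so

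$$a_j-s_j\ge\frac{a_j\log_2(1/a_j)}{D}.$$

Put $\tau=1/(2\sqrt m)$, and consider a cluster of mass at most $\tau$. If $a_j\ge2\tau$, then $s_j\le a_j-s_j$. Otherwise $s_j\le a_j\le2D(a_j-s_j)/\log_2m$. Clusters of mass above $\tau$ contribute at most $e^{-m\tau}$ to the missing mass, and unstable edges contribute at most $B$. Therefore

$$\mathrm{MM}_m\le\frac{3D}{\log_2m}\,B+e^{-\sqrt m/2}.$$

Take $\kappa=3D/\log_2m$.

Now choose $i$ uniformly from $\{1,\dots,D-1\}$. Label each vertex by its $i$-th coordinate, and each edge like its endpoint of even parity. This labeling has adversarial risk $1/D=3/(\kappa\log_2m)$.

The first $D-1$ coordinates of the even endpoint of a random edge are independent fair bits. Given $m'$ labels, $i$ is uniform on a set $I$ of consistent indices, with $|I|-1\sim\mathrm{Bin}(D-2,2^{-m'})$. The Bayes error is at least $\frac12-\frac12\mathbb E|I|^{-1/2}$, which exceeds $1/3$ for large $D$.

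**Parts (b) and (c).** Let $D$ be the least odd integer that is at least $1600/\beta^2$, and put

$$\tau=\tfrac12(\beta/2)^{D+1},\qquad\xi=\tau D^{-3/2},\qquad m=\lceil\ln(2/\beta)/\tau\rceil.$$

We use a pool $\mathcal X\subseteq\Sigma_1\times\dots\times\Sigma_D$ with two properties.

- Each symbol occurs in at most $k$ tuples.
- Conditionally on the values of any set of coordinates, any two of the remaining coordinates have maximal correlation at most $\xi$.

The adversary may change one coordinate, staying inside $\mathcal X$.

*Existence.* For (c), take the full product with $|\Sigma_j|=40Dm$. Then $n/k=40Dm$ and $\ln n\le C\beta^{-4}\ln(1/\beta)$.

For (b), we use the theorem of Kaufman and Oppenheim [24]. For all $D\ge3$ and $\lambda>0$, it gives a number $k$ and arbitrarily large pure $D$-partite complexes of dimension $D-1$ in which every vertex lies in at most $k$ top faces. In every link of dimension at least one, including the complex itself, the weighted random walk has second largest eigenvalue at most $\lambda$.

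Take the top faces as the pool, with $\lambda=\xi/D$. In a link with $D'$ parts, centered unit-variance functions $f_1,f_2$ on two of the parts form a test function with Rayleigh quotient $\mathbb E[f_1f_2]/(D'-1)$. The correlation bound follows.

*Expansion.* We use a sequential sweep, as in [25]. Let $P_j$ be the Markov operator that resamples coordinate $j$ given the others. Let $Q_j$ resample coordinates $1,\dots,j$ jointly. Thus $Q_1=P_1$, and $Q_D$ is the mean.

Fix the coordinates after $j$, and take a unit-variance function of coordinate $j$. Reveal coordinates $1,\dots,j-1$ one at a time. Each increment of its conditional expectation has variance at most $\xi^2$. So coordinate $j$ has maximal correlation at most $\sqrt D\xi$ with the earlier ones, which means $\|Q_{j-1}P_j-Q_j\|\le\sqrt D\xi$. Telescoping gives $\|P_1\cdots P_D-Q_D\|\le\tau$.

Fix a clustering, and let $W$ be the set of stable points in clusters of mass at most $\tau$. We may assume $W\neq\emptyset$. Start at $Z_0\sim\mu$, and apply $P_1,\dots,P_D$ in turn to obtain $Z_1,\dots,Z_D$. If all these points lie in $W$, then $Z_0$ and $Z_D$ share a cluster of mass at most $\tau$. That event has probability at most

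$$\sum_{p_j\le\tau}(p_j^2+\tau p_j)\le2\tau.$$

For a lower bound, condition the start and each step on landing in $W$. Every point of the conditioned chain is uniform on $W$. With $f_j=P_j\mathbf 1_W$, a change of measure and two applications of Jensen's inequality give

$$\Pr(Z_0,\dots,Z_D\in W)\ \ge\ \mu(W)\exp\Big(\sum_{j=1}^D\frac{\mathbb E_\mu[f_j\ln f_j]}{\mu(W)}\Big)\ \ge\ \mu(W)^{D+1}.$$

Hence $\mu(W)\le\beta/2$, and $\mathrm{MM}_m\le B+\mu(W)+e^{-m\tau}\le B+\beta$.

*Failure.* Give all symbols independent random signs, and label a tuple by the sign of their sum. A tuple can be unstable only if its sum is $\pm1$, which has probability at most $2/\sqrt D$. By Markov's inequality, the adversarial risk exceeds $\beta$ with probability at most $1/20$.

Suppose that $m'\le n/(10Dk)$. With probability at least $9/10$, the test tuple shares no symbol with a labeled tuple, and its label is then an independent fair sign. So some labeling of risk at most $\beta$ forces expected error at least $9/20-1/20>1/3$. Take $\eta=1/(10Dk)$ for (b), and $m'=4m$ for (c). ∎

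## B Auxiliary Lemmas and Proofs

### Proof of Lemma 1

Any feasible attack has $\Pr(X'\notin\mathcal N(X))\le2\beta$. This is Markov's inequality if $\epsilon>0$, and the probability is zero if $\epsilon=0$. The first two claims follow.

Suppose that $A(h;P)>\beta$. By the Jankov–von Neumann selection theorem, one can choose a misclassified point of $\mathcal N(X)$ measurably whenever one exists. Move a mass $\min\{A(h;P),2\beta\}$ to these points, randomizing if necessary. This costs at most $\epsilon$, so $R(h;P)>\beta$. ∎

### Proof of Lemma A.1

*Construction.* Draw $S\sim\mu^{2m}$ and write $r=r_S$. This function is $1$-Lipschitz for $d$ and takes values in $[0,2]$. Draw $T$ uniformly from $(0,2)$, and put $a_j=2^jT$ for $j\ge0$.

The layer $\{r\le T\}$ forms one cluster of $g$. Each nonempty layer $\{a_j<r\le2a_j\}$ is divided according to an independent copy of $g_{a_j/2}$.

*Instability.* Fix $x$ and $S$. The set $\mathcal N(x)$ meets two layers only if some $a_j$ lies within $2\ell(x)$ of $r(x)$. Since $a_j$ is uniform on an interval of length $2^{j+1}$, this has probability at most $\sum_j4\ell(x)2^{-j-1}=4\ell(x)$.

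The only other cause of instability is that $T<r(x)$ and the clustering used in the layer of $x$ is unstable at $x$. The first event has probability $r(x)/2$. The scale $s$ of that layer satisfies $r(x)/4\le s<r(x)/2$. By (P1), this cause has probability at most

$$2\ell(x)\sup\{L(x,s):2s<r(x)\}.$$

Averaging over $S$ and $x$, and using (P3), gives $\mathbb E\,u(g)\le(4+2\Lambda)\beta$.

*Missing mass.* Draw an independent test point $X$ and a second sample $S'\sim\mu^{2m}$, and write $r'=r_{S'}$. Let $\mathcal G$ be the event $T<r(X)\le r'(X)$. Since $S$ and $S'$ are exchangeable,

$$\Pr(\mathcal G)=\tfrac12\,\mathbb E\big[r(X)\mathbf 1\{r(X)\le r'(X)\}\big]\ \ge\ \tfrac14\,\mathbb E\min\{r(X),r'(X)\}=\tfrac14\,v_{4m}(d,\ell).$$

Let $E=\{z:\ell(z)>T/2\}$, so that $\mathbb E\,\mu(E)=\int\ell\,d\mu\le\beta$.

On $\mathcal G$, the point $X$ lies in some layer $j\ge0$, and every $z\in S'$ has $d(X,z)+\ell(z)>a_j\ge T$. Each such $z$ therefore lies in $E$ or satisfies $d(X,z)>a_j/2$. By (P2) and a union bound, with conditional probability at least $1/2$ no point of the second kind shares the cluster of $X$.

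Let $p_i$ be the mass of cluster $i$, and $e_i$ the mass of its intersection with $E$. The pair $(g,E)$ is independent of $(X,S')$, so we have shown that

$$\mathbb E\sum_ip_i(1-p_i+e_i)^{2m}\ \ge\ \tfrac18\,v_{4m}(d,\ell). \tag{5}$$

It remains to check that, for $0\le e\le p\le1$,

$$p(1-p+e)^{2m}\le p(1-p)^m+3e. \tag{6}$$

Put $b=1-p$. If $b+e\le\sqrt b$, then (6) is immediate. Otherwise $e>\sqrt b-b$, and the left side is at most

$$pb+e=(\sqrt b-b)(\sqrt b+b)+e\le3e.$$

Substituting (6) into (5) gives $v_{4m}(d,\ell)\le8\,\mathbb E\,\mathrm{MM}_m(g)+24\beta$. ∎
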